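\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Alg}{\textup{\texttt{Alg}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\gap}{gap}

\title{Transformers as Bookkeepers:\\
A Simpler Proof of the In-context Game-playing Capabilities of Pre-trained Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-trained transformers can learn to act in a new environment from their context alone. \citet{shi} established this for two-player zero-sum Markov games: two transformers pre-trained on runs of V-learning approximate a Nash equilibrium of a new game, with neither seeing the other's actions. This work gives a short proof of their theorem. The long transformer construction is replaced by one update formula and one repeated block, in which each token records an increment to the learner's table and a single attention head adds up the relevant records. The original assumption that transformers can divide exactly is removed, because the only quotient needed is an affine function of a softmax probability. The proof also gives a smaller transformer and improves the pre-training error by a factor of $\sqrt S$, where $S$ is the number of states. The same tools prove the companion theorem for centralized learning.
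\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} trained on many tasks can often solve a new one from a prompt, with its weights held fixed \citep{brown}. In reinforcement learning (RL), the prompt is the history of interaction, and the model can be pre-trained to imitate a learning algorithm \citep{laskin}. \citet{lin} developed a theory of this procedure for a single agent. Further related works are reviewed in Appendix~\ref{app:related}.

\citet{shi} carried the theory over to two-player zero-sum Markov games, under the name \emph{in-context game-playing} (ICGP). Their main result (Theorem~3.5 there) bounds the Nash equilibrium (NE) gap of two decentralized transformers pre-trained on V-learning. Most of its proof is the construction of a transformer that runs V-learning. That construction passes whole tables from token to token in two separate recursions, reuses several steps from \citet{lin}, and assumes a subnetwork for exact division. We know of no other proof. The contributions of this work are as follows.

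$\bullet$ V-learning is realized without storing its table. A table entry is the sum of the increments made at earlier visits, and one attention head computes this sum. Counts, values and policies are thus handled together, one episode at a time, by a block of constant depth.

$\bullet$ The division assumption is replaced by a one-line identity, Eqn.~\eqref{eq:identity}.

$\bullet$ The statistical analysis is reduced to Markov's inequality and a coupling. Neither step depends on the mixture weights in the output rule of V-learning, or on whether learning is decentralized.

$\bullet$ The main theorem follows in a stronger form (Theorem~\ref{thm:main}), as does its centralized companion (Theorem~\ref{thm:central}).

The proof of the main theorem imports one result, the published guarantee of the V-learning algorithm itself \citep{jin}, which \citet{shi} also import. Everything concerning transformers and pre-training is proved here.

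\section{The Framework of In-Context Game Playing}

The setting is that of \citet{shi}.

\subsection{The Setup of Environments}

A game is drawn from a prior $\Lambda$. It has $S$ states, $A$ actions for the max-player, $B$ actions for the min-player, a fixed initial state, and step-dependent transitions and deterministic rewards in $[0,1]$. It is played for $G$ episodes of $H$ steps. We put $T=GH$ and identify the time $t=(g-1)H+h$ with the pair $(g,h)$. The history is $D^t=(s^\tau,a^\tau,b^\tau,r^\tau)_{\tau\le t}$, and $D=D^T$. Deleting the opponent's actions gives the private histories $D^t_+$ and $D^t_-$. We assume $T\ge2$ and $AB\ge2$, since the NE bounds below are otherwise trivial. The symbol $\lesssim$ hides absolute constants.

\subsection{Algorithms and the Nash Equilibrium Gap}

An algorithm specifies a distribution $\Alg(\cdot|D^{t-1},s)$ over action pairs for every history and state. It is \emph{decentralized} if this distribution is a product $\Alg_+(\cdot|D_+^{t-1},s)\times\Alg_-(\cdot|D_-^{t-1},s)$. Let $V^{\mu,\nu}$ be the expected reward of one episode under policies $\mu,\nu$, which need not be Markov. The NE gap is
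\[
\gap(\mu,\nu)=\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'}\in[0,H].
\]
After a run $D$, an output rule builds a policy pair from the marginals $\mu^{g,h}(\cdot|s)$ and $\nu^{g,h}(\cdot|s)$ of $\Alg(\cdot|D^{t-1},s)$. We need only one property of this rule.

\begin{definition}[Replay Rule]
An output rule is a replay rule if its policy $\hat\mu$ acts as follows, and $\hat\nu$ acts likewise. At step $h$ in state $s$, it selects an episode $g$ and draws an action from $\mu^{g,h}(\cdot|s)$. The selection depends only on $D$, the states seen so far, and private randomness.
\end{definition}

\subsection{The Transformer Architecture}

A layer acts on tokens $\vh_1,\vh_2,\ldots\in\mathbb R^d$ by masked attention followed by an MLP:
\[
\vh_i\gets\vh_i+\sum_{m\le M}\frac1i\sum_{j\le i}\ReLU(\langle Q_m\vh_i,K_m\vh_j\rangle)V_m\vh_j,
\qquad
\vh_i\gets\vh_i+W_2\,\sigma(W_1\vh_i).
\]
As in the constructions of \citet{shi}, each MLP has its own hidden width and its own activation $\sigma\in\{\ReLU,\softmax\}$. The norm $\|\theta\|$ of a transformer is the maximum over its layers of $\max_m\{\|Q_m\|,\|K_m\|\}+\sum_m\|V_m\|+\|W_1\|+\|W_2\|$, in operator norms. A class $\Theta$ is specified by five sizes: the dimension $d$, the depth $L$, the number of heads $M$, a bound $d'$ on the widths, and a bound on the norm. Padding with zeros embeds a class in any class of larger sizes.

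We use the embedding of \citet{shi}. Token $2t-1$ holds $s^t$, and token $2t$ holds $r^t$ and the observed actions at time $t$, with states and actions one-hot encoded. Each token $i\in\{2t-1,2t\}$ also holds
\[
\big(g,\ h,\ t,\ \ve_h,\ \one\{i\text{ odd}\},\ i,\ i^2,\ 1\big).
\]
All other coordinates start at zero. The induced algorithm $\Alg_\theta$ reads a fixed output field of the last token and projects it onto the probability simplex.

\section{Decentralized Learning}

We state a pre-training guarantee, then a realization of V-learning, and then the main theorem.

\subsection{Supervised Pre-training Results}

\subsubsection{Basic Setups}

\textbf{Training Dataset.} The data consist of $N$ independent labeled runs of a context algorithm $\Alg_0$, each in a fresh game drawn from $\Lambda$. Run $D_i$ carries a label $y_{i,s}^t=(a_{i,s}^t,b_{i,s}^t)\sim\Alg_0(\cdot|D_i^{t-1},s)$ for every time $t$ and state $s$.

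\noindent\textbf{Training Scheme.} Each player maximizes the likelihood of her own labels given her private histories, over a class $\Theta_+$ or $\Theta_-$. Since log-likelihoods add, this is the same as choosing a pair
\begin{equation}\label{eq:mle}
\hth\in\arg\max_{\theta\in\Theta}\ \sum_{i,t,s}\log\Alg_\theta(y_{i,s}^t|D_i^{t-1},s),
\end{equation}
where $\Theta=\Theta_+\times\Theta_-$ and $\Alg_\theta=\Alg_{\theta_+}\times\Alg_{\theta_-}$. We write $\E_0$ and $\E_{\hth}$ for expectations over a fresh game and a run of $\Alg_0$ or $\Alg_{\hth}$ in it.

\subsubsection{Theoretical Guarantees}

A finite subset of a class is a \emph{$\rho$-cover} if every member of the class has all its action probabilities within a factor $e^{\pm\rho}$ of those of some member of the subset. Let $\cN_{\Theta_\pm}$ be the least size of a $1/N$-cover of $\Theta_\pm$. Then $\Theta$ has a $2/N$-cover of size $\cN_\Theta:=\cN_{\Theta_+}\cN_{\Theta_-}$. The imitation error along a run is measured in total variation by
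\[
\Gamma(D)=\sum_{t\le T}\max_s\ \TV\big(\Alg_0(\cdot|D^{t-1},s),\ \Alg_{\hth}(\cdot|D^{t-1},s)\big).
\]

\begin{theorem}[Pre-training Guarantee]\label{thm:mle}
Suppose that a class $\{\Alg_\theta:\theta\in\Theta\}$ contains $\Alg_0$ and has a $2/N$-cover of size $\cN_\Theta$. With probability at least $1-\delta$, every solution of Eqn.~\eqref{eq:mle} satisfies
\[
\E_0[\Gamma(D)]\le T\sqrt{2S\log(e^2\cN_\Theta/\delta)/N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mle}.

\subsection{Realizing V-learning}

The next theorem supplies the realizability required above. V-learning is recalled in Appendix~\ref{app:vdetails}. We may restrict attention to $A\vee B\le G$, because the main theorem is trivial outside this range.

\begin{theorem}\label{thm:realize}
Let $A\vee B\le G$. There is a transformer $\theta_+$ with
\[
d\lesssim H+S+A,\qquad L\lesssim G,\qquad M=1,\qquad d'\lesssim G+A,\qquad \|\theta_+\|\lesssim GH^2S+G^2
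\]
whose induced algorithm equals the max-player's V-learning on every history and state. The same holds for the min-player with $B$ in place of $A$.
\end{theorem}

Each size is within the budget of \citet[Theorem~3.4]{shi}, in which $L_D,M_D,d_D,F_D$ are the sizes of the assumed division network:
\begin{center}\small
\begin{tabular}{lccccc}
\toprule
 & $d$ & $L$ & $M$ & $d'$ & norm\\
\midrule
\citet{shi} & $HSA$ & $GHL_D$ & $HS^2+HSA+M_D$ & $G+A+d_D$ & $GH^2S+G^3+F_D$\\
Theorem~\ref{thm:realize} & $H+S+A$ & $G$ & $1$ & $G+A$ & $GH^2S+G^2$\\
\bottomrule
\end{tabular}
\end{center}

The proof (Appendix~\ref{app:realize}) rests on two observations. First, every update in an episode reads the table as it stood when the episode began. All increments of an episode can therefore be computed in parallel from those of earlier episodes.

Second, the importance weight needs no division. Let $\mu=\softmax(z)$, $\gamma>0$ and $\lambda=\log(1+1/\gamma)$. Coordinate $a$ of $\softmax(z+\lambda\ve_a)$ equals $(1+\gamma)\mu_a/(\mu_a+\gamma)$. Hence
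\begin{equation}\label{eq:identity}
\frac{\gamma}{\mu_a+\gamma}\,\ve_a=\ReLU\Big(\ve_a-\frac{1}{1+\gamma}\softmax(z+\lambda\ve_a)\Big),
\end{equation}
where the ReLU removes the other coordinates, which are negative. In V-learning, $\gamma$ depends only on an integer visit count, so $\lambda$ and $1/(1+\gamma)$ can be tabulated.

\subsection{The Overall ICGP Capability}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Alg_0$ be V-learning for both players. Let $\Theta_\pm$ have sizes at least those displayed in Theorem~\ref{thm:realize}, and let $(\hat\mu,\hat\nu)$ be obtained from $\Alg_{\hth}$ by the output rule of V-learning. For all $A$ and $B$, with probability at least $1-\delta$,
\[
\E_{\hth}[\gap(\hat\mu,\hat\nu)]\lesssim\sqrt{\frac{H^5S(A\vee B)\log(SABT)}{G}}+TH\sqrt{\frac{S\log(e^2\cN_\Theta/\delta)}{N}}.
\]
\end{theorem}

This implies Theorem~3.5 of \citet{shi}. Their classes qualify by the table above, their first term is the same, and their second term is $THS\sqrt{\log(TS\cN_\Theta/\delta)/N}$. The proof (Appendix~\ref{app:main}) joins the preceding results through the following lemma.

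\begin{lemma}\label{lem:couple}
Fix a replay rule and any two algorithms $\Alg_0$ and $\Alg_{\hth}$. Let $\gap_0(D)$ and $\gap_{\hth}(D)$ be the NE gaps of the policy pairs that the rule builds from them on the run $D$. Then
\[
\E_{\hth}[\gap_{\hth}(D)]\le\E_0[\gap_0(D)]+3H\,\E_0[\Gamma(D)].
\]
\end{lemma}

\section{Centralized Learning}

Here one transformer sees and chooses both actions. It is trained by Eqn.~\eqref{eq:mle}, and $\cN_\Theta$ is the least size of a $1/N$-cover of its class. Theorem~\ref{thm:mle} and Lemma~\ref{lem:couple} apply unchanged. The context algorithm is VI-ULCB \citep{baijin} with a multiplicative-weights solver, recalled in Appendix~\ref{app:central}.

\subsection{Realizing VI-ULCB}

\begin{theorem}\label{thm:realizec}
Put $J=HS^2AB$. VI-ULCB is induced exactly by a transformer with $d,M\lesssim J$, $L\lesssim GHS$, $d'\lesssim GJ$ and $\|\theta\|\lesssim J+G^3+GH$.
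\end{theorem}

These sizes are within those of \citet[Theorem~4.1]{shi}, so the next result implies their Theorem~4.2.

\subsection{The Overall ICGP Capability}

\begin{theorem}\label{thm:central}
Let $\Alg_0$ be VI-ULCB, and let $\Theta$ have sizes at least those in Theorem~\ref{thm:realizec}. Let $\mu^g=(\mu^{g,h})_h$ and $\nu^g=(\nu^{g,h})_h$ be the marginal policies of $\Alg_{\hth}$, and draw $g,g'$ uniformly from $\{1,\dots,G\}$. With probability at least $1-\delta$,
\[
\E_{\hth}\E_{g,g'}[\gap(\mu^g,\nu^{g'})]\lesssim\sqrt{\frac{H^4S^2AB\log(SABT)}{G}}+TH\sqrt{\frac{S\log(e^2\cN_\Theta/\delta)}{N}}.
\]
\end{theorem}

\section{Conclusions}

This work reproved the ICGP guarantees of \citet{shi}. The recursive form of V-learning was the main obstacle in the original proof. Once tokens record increments, the whole table is recovered by the attention sum that would otherwise only count visits. Together with Eqn.~\eqref{eq:identity}, this gives an exact one-head realization, and two short probabilistic arguments complete the proof.

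\appendix

\section{An Overview of the Appendix}

Appendix~\ref{app:discussion} discusses earlier work and the scope of the results. Appendices~\ref{app:mle}--\ref{app:main} contain the complete proof of the main theorem. Appendix~\ref{app:central} treats centralized learning and is not needed for the main theorem.

\section{Additional Discussions}\label{app:discussion}

\subsection{Related Works}\label{app:related}

\textbf{In-context Learning.} The closest works are \citet{shi} and \citet{lin}. The elementary devices in Lemma~\ref{lem:ops} and after it, namely positional scores for copying and multiplying, matching scores for counting, and ReLU tables for functions of a count, are adapted from them. Describing a transformer by a few instructions follows \citet{weiss} and \citet{akyurek}. The idea that attention over stored updates can stand in for a learned memory is known from fast weights and the dual form of gradient descent \citep{schlag,irie}. Our contribution to the construction is to apply this idea to the entire state of V-learning, together with Eqn.~\eqref{eq:identity}.

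Other constructions implement temporal-difference learning, policy improvement and batch Q-learning \citep{wang,liang,mo}. \citet{anand} realize weighted majority and online Q-learning in constant depth, using hard attention and additive writes to latent tokens that persist between rounds. The model studied here has no such memory and must rebuild the learner's state in one forward pass.

\noindent\textbf{Imitation Learning.} Theorem~\ref{thm:mle} is a variant of the classical Hellinger analysis of maximum likelihood \citep{geer,zhang}, which also underlies \citet{lin}, \citet{shi} and \citet{foster}. Lemma~\ref{lem:couple} applies the first-disagreement argument of imitation learning \citep{ross} twice.

\noindent\textbf{Competitive Multi-agent RL.} V-learning is due to \citet{bjy} and \citet{jin}. The regret argument in Appendix~\ref{app:central} is that of \citet{baijin}, with coarse correlated equilibria used as in \citet{xie}.

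\subsection{Scope and Limitations}

The pre-training guarantee is stated under exact realizability, which is all that the overall theorems use. As in \citet{shi}, the bounds are expressed through $\cN_\Theta$ and assume an exact likelihood maximizer.

To bound $\cN_\Theta$, their Appendix~I clips tokens at a large radius and mixes each policy with a fraction $\zeta$ of the uniform one. Our proofs tolerate both changes. The activations in our constructions are polynomial in $G,H,S,A,B$, so clipping at a polynomial radius has no effect on them. Mixing with $\zeta=1/(N+1)$ only replaces the inequality $Z(\hth)\ge1$ below by $Z(\hth)\ge(1-\zeta)^N\ge1/e$.

\section{Proof for the Supervised Pre-training Guarantee}\label{app:mle}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Define
\begin{align*}
Z(\theta)&=\prod_{i,t,s}\left(\frac{\Alg_\theta(y^t_{i,s}|D_i^{t-1},s)}{\Alg_0(y^t_{i,s}|D_i^{t-1},s)}\right)^{1/(2TS)},\\
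\Phi(\theta)&=\frac1{TS}\sum_{t,s}\E_0\sum_y\sqrt{\Alg_\theta(y|D^{t-1},s)\,\Alg_0(y|D^{t-1},s)}.
\end{align*}
The factor of $Z(\theta)$ belonging to run $i$ is the geometric mean of $TS$ square roots of likelihood ratios. It is at most their arithmetic mean, whose expectation is $\Phi(\theta)$. The runs are independent, so $\E Z(\theta)\le\Phi(\theta)^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z\le(\cN_\Theta/\delta)\Phi^N$ at every point of the cover.

Passing between $\hth$ and its representative in the cover changes each of $Z$ and $\Phi^N$ by a factor of at most $e$. Also $Z(\hth)\ge1$, because $\hth$ maximizes $Z$ and the class contains $\Alg_0$. Therefore $1\le(e^2\cN_\Theta/\delta)\Phi(\hth)^N$, which gives
\[
1-\Phi(\hth)\le-\log\Phi(\hth)\le\log(e^2\cN_\Theta/\delta)/N.
\]
By Cauchy--Schwarz, $\TV(p,q)^2\le2\big(1-\sum_y\sqrt{p_yq_y}\big)$ for all distributions $p,q$, and $\Gamma^2$ is at most $T$ times the sum of the squared distances over all $(t,s)$. Thus $(\E_0\Gamma)^2\le2T^2S\,(1-\Phi(\hth))$.
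\end{proof}

\section{Proofs for Realizing V-learning}\label{app:realize}

\subsection{Details of V-learning}\label{app:vdetails}

We describe the max-player. The min-player uses $B$ actions and the reward $1-r$. With $\iota=\log(HS(A\vee B)G/p)$ and an absolute constant $c$, let
\[
\alpha_m=\frac{H+1}{H+m},\quad
\beta_m=c\sqrt{\frac{H^3(A\vee B)\iota}{m}},\quad
\gamma_m=\sqrt{\frac{H\log A}{Am}},\quad
\omega_m=\alpha_m\prod_{j=2}^m(1-\alpha_j)^{-1}.
\]
Initially $\tilde V^h(s)=H+1-h$ and $\mu^h(\cdot|s)$ is uniform. At all times $V^h=\min\{H+1-h,\tilde V^h\}$ and $V^{H+1}=0$. On the $m$-th visit to $(h,s)$, the player draws $a\sim\mu^h(\cdot|s)$, observes $r$ and $s'$, and sets
\begin{gather*}
\tilde V^h(s)\gets(1-\alpha_m)\tilde V^h(s)+\alpha_m\big(r+V^{h+1}(s')+\beta_m\big),\\
\ell_m=\frac{H-r-V^{h+1}(s')}{H}\cdot\frac{\ve_a}{\mu^h(a|s)+\gamma_m},\qquad
\mu^h(\cdot|s)\gets\softmax\Big(-\frac{\gamma_m}{\omega_m}\sum_{j\le m}\omega_j\ell_j\Big).
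\end{gather*}
Each pair $(h,s)$ has its own sequence $\ell_1,\ell_2,\dots$.

The output policy starts from a uniformly random episode $g$. At step $h$ in state $s$, let $n$ be the number of visits to $(h,s)$ before episode $g$. The policy resets $g$ to the episode of the $j$-th such visit with probability $\alpha_j\prod_{l=j+1}^n(1-\alpha_l)$, keeping $g$ if $n=0$, and then plays $\mu^{g,h}(\cdot|s)$. This is a replay rule.

\begin{theorem}[Theorem~4 in \citet{jin}]\label{thm:jin}
For a suitable absolute constant $c$, in every game and for every $p\in(0,1)$, the output policies of two V-learning players satisfy $\gap(\hat\mu,\hat\nu)\lesssim\sqrt{H^5S(A\vee B)\iota/G}$ with probability at least $1-p$.
\end{theorem}

Like \citet{shi}, we take $p=1/T$. Their pseudo-code writes $A$ for $A\vee B$ in the bonus. The construction below covers both choices, since it only tabulates $\beta_m$.

\subsection{V-learning as a Sum of Increments}

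If $A=1$, every transformer induces the only possible policy, so let $A\ge2$. Represent the \emph{entry} of the table at $(h,s)$ by $(n,w,z)\in\mathbb R^{2+A}$, where $n$ is the visit count and
\[
w=H+1-h-\tilde V^h(s),\qquad z=-\frac{\gamma_n}{\omega_n}\sum_{j\le n}\omega_j\ell_j\quad(z=0\text{ if }n=0).
\]
Every entry starts at zero, and its policy is $\softmax(z)$.

Consider a time $\tau$ with data $(h,s,a,r,s')$ and current entry $(n,w,z)$, and put $m=n+1$. Let $w'$ be the positive part of the $w$-component of the entry at $(h+1,s')$, with $w'=0$ if $h=H$. Then $V^{h+1}(s')=H-h-w'$. Values are nonnegative, so $0\le w'\le H-h$. The new logits are $\kappa_mz-\gamma_m\ell_m$, where $\kappa_1=0$ and, for $m\ge2$,
\[
\kappa_m=\frac{\gamma_m\omega_{m-1}}{\gamma_{m-1}\omega_m}=\sqrt{\frac{m-1}{m}}\cdot\frac{m-1}{H+m-1}\in[0,1].
\]
Put $\lambda_m=\log(1+1/\gamma_m)$. By Eqn.~\eqref{eq:identity}, the update adds to the entry the vector
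\begin{equation}\label{eq:increment}
\xi^\tau=\begin{pmatrix}
1\\[2pt]
\alpha_m(1-r+w'-\beta_m-w)\\[2pt]
-(1-\kappa_m)z-\dfrac{h-r+w'}{H}\,\ReLU\Big(\ve_a-\dfrac{1}{1+\gamma_m}\softmax(z+\lambda_m\ve_a)\Big)
\end{pmatrix}.
\end{equation}
Hence each entry is the sum of the $\xi^\tau$ over the earlier visits to it.

\subsection{Three Instructions}

A \emph{register} is a fixed set of coordinates, and $y_i$ denotes the content of register $y$ at token $i$. Fix a number $F\ge T+G^2$.

\begin{lemma}\label{lem:ops}
Each of the following can be added to a register, at all tokens simultaneously, by at most two one-head layers of norm $O(F)$.
\begin{enumerate}
\item[(a)] \textup{Local map:} $W\vh_i$, $\ReLU(W\vh_i)$ or $\softmax(W\vh_i)$, where $\|W\|\lesssim F$. The width is at most twice the length of the result.
\item[(b)] \textup{Lookup:} $f(n_i)$, for any $f:\{0,\dots,G\}\to[-F,F]$ and a coordinate $n_i$ in its domain. The width is $O(G)$.
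\item[(c)] \textup{Sum:} $\sum_{j\le i}\ReLU(\vh_i^\top Q\vh_j)\,y_j$, where $\|Q\|\lesssim F$. This uses no MLP and one zero scratch register as long as $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unused sublayers get zero weights. Part (a) is one MLP, since $x=\ReLU(x)-\ReLU(-x)$. For (b), write
\[
f(n)=\sum_{k=0}^Gf(k)\big[\ReLU(n-k+1)-2\ReLU(n-k)+\ReLU(n-k-1)\big].
\]
The constant coordinate supplies the biases. Here $\|W_1\|\lesssim G^{3/2}$ and $\|W_2\|\lesssim F\sqrt G$, and moving a factor $\sqrt G$ from $W_2$ to $W_1$ makes both $O(F)$.

For (c), one head writes the sum divided by $i$ into the scratch register. A second head reads that register with the score $i^2-2Ti(i-j)$, which is bilinear in the positional coordinates with norm $O(T)$. As $i\le2T$, the ReLU of this score is $i^2\one\{j=i\}$, which cancels both factors $1/i$.
\end{proof}

By (a), a register can be cleared by adding its negative. Two cases of (c) will be used repeatedly.
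\begin{itemize}
\item \emph{Shift.} For $k\in\{1,2\}$, the score $1-(i-j-k)^2$ returns $y_{i-k}$, or zero if $i\le k$. It is bilinear in $(1,i,i^2)$ and $(1,j,j^2)$.
\item \emph{Product.} For a coordinate $x$, the score $x_i-F(i-j)$ returns $x_iy_i$ at every token with $0\le x_i\le F$, whatever the other tokens hold in $x$ and $y$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:realize}: The Realization Construction}

Take $F=C(GH^2S+G^2)$ for a large constant $C$. Since $A\vee B\le G$, we have $\iota\le3HSG$, so $\beta_m\lesssim GH^2S$. Also $\lambda_m\le1/\gamma_m\lesssim G$ for $m\le G+1$. Thus the five coefficients
\begin{equation}\label{eq:coeff}
\alpha_m,\qquad\beta_m,\qquad1-\kappa_m,\qquad\lambda_m,\qquad1/(1+\gamma_m)
\end{equation}
lie in $[0,F]$ and can be looked up from $n=m-1$.

Let the input be $(D_+^{t-1},s^t)$, with $s^t$ an arbitrary query state. Call $u_i=(\text{state field},\ve_h)$ the \emph{address} of token $i$. Two initial shifts copy $u_{i-2}$, and the fields $(\ve_a,r,g,h,\ve_h)$ of token $i-1$, into token $i$. Token $2\tau+1$ now holds the data of time $\tau$.

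Reserve a \emph{record} register of length $A+2$. We apply $G$ blocks, maintaining this invariant:
\begin{quote}
Before block $k$, token $2\tau+1$ has record $\xi^\tau$ for every $\tau<t$ in episodes $1,\dots,k-1$. All other records are zero.
\end{quote}
It holds trivially for $k=1$. Block $k$ has three steps.

\textbf{Step 1: Read.} Sum the records with the score $\langle u_i,u_{j-2}\rangle-1$. For $i=2\tau-1$ and $j=2\tau'+1$, its ReLU is $1$ if times $\tau$ and $\tau'$ have the same pair $(h,s)$, and $0$ otherwise. So, for every $\tau\le t$ in episode $k$, token $2\tau-1$ obtains the entry at $(h,s^\tau)$ as of the start of that episode.

\textbf{Step 2: Compute.} Shift the result by two. For $\tau<t$ in episode $k$, token $2\tau+1$ now holds the entry at $(h,s^\tau)$. If $h<H$, it also holds the entry at $(h+1,s^{\tau+1})$ from its own read. These are the entries that V-learning uses at time $\tau$, since earlier updates in the episode touch only steps before $h$. Multiplying the positive part of the token's own $w$ by $\one\{h<H\}=1-(\ve_h)_H$ gives $w'$.

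Now look up the coefficients \eqref{eq:coeff} and evaluate Eqn.~\eqref{eq:increment}. This takes a constant number of local maps and products. Each scalar multiplier is one of \eqref{eq:coeff} or is $(h-r+w')/H\in[0,1]$, so all products at this token are exact.

\textbf{Step 3: Record.} Multiply the result by $\one\{i\text{ odd}\}$, and by the indicator that the shifted episode index equals $k$, which is a lookup. This keeps $\xi^\tau$ at the tokens considered in Step~2 and gives exactly zero at all others. Add the result to the record register and clear the $O(A)$ scratch coordinates used in the block. The invariant now holds for $k+1$.

After block $G$, one more read gives the last token the current entry $(n,w,z)$ at its address. Write $\softmax(z)$ to the output field. This is the policy of V-learning, and projection onto the simplex leaves it unchanged.

Each block has $O(1)$ one-head layers, of width $O(G+A)$ and norm $O(F)$. The initial shifts use $O(H+S+A)$ coordinates, and all blocks share the same $O(A)$ further coordinates. For the min-player, $r\mapsto1-r$ is one more local map.\qed

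\section{Proofs for the Decentralized Overall Performance}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Run two sequential random processes side by side, coupling each step maximally while their histories agree. The probability that they first differ at a given step is at most the expectation, under the first process, of the total variation distance between their conditional laws at that step. We use this fact twice.

First fix the game, the run $D$ and an opponent policy. Play one episode with each of the two output policies $\hat\mu$. Until they differ, the two plays share the selected episodes, the opponent's actions and the transitions. Taking marginals does not increase total variation, so they first differ at step $h$ with probability at most the largest term of $\Gamma(D)$ with time of the form $(g,h)$. Summing over $h$, they differ with probability at most $\Gamma(D)$. Their values thus differ by at most $H\Gamma(D)$ against every opponent, and so do their worst-case values. The same holds for $\hat\nu$, whence
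\[
\gap_{\hth}(D)\le\gap_0(D)+2H\Gamma(D).
\]
Next couple the $T$-step runs of $\Alg_0$ and $\Alg_{\hth}$ in the same random game. They differ with probability at most $\E_0\Gamma$. Since $\gap_{\hth}\in[0,H]$, we get $\E_{\hth}[\gap_{\hth}]\le\E_0[\gap_{\hth}]+H\E_0\Gamma$. The two inequalities give the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $A\vee B>G$, the first term of the bound is at least $H$, and there is nothing to prove. Otherwise, the class contains $\Alg_0$ by Theorem~\ref{thm:realize}. By Lemma~\ref{lem:couple} and Theorem~\ref{thm:mle}, with probability at least $1-\delta$,
\begin{equation}\label{eq:transfer}
\E_{\hth}[\gap_{\hth}]\le\E_0[\gap_0]+3TH\sqrt{2S\log(e^2\cN_\Theta/\delta)/N}.
\end{equation}
Theorem~\ref{thm:jin} with $p=1/T$ gives $\E_0[\gap_0]\lesssim\sqrt{H^5S(A\vee B)\log(SABT)/G}+H/T$, and the term $H/T=1/G$ is absorbed by the square root.
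\end{proof}

\section{Proofs for Centralized Learning}\label{app:central}

\subsection{Details of VI-ULCB}

At the start of an episode, let $n_x$ be the number of earlier visits to $x=(h,s,a,b)$. Let $\hat r_x$ and $\hat P_x$ be the empirical reward and transition law, both zero if $n_x=0$. The bonus is $\beta_x=\min\{H,cH\sqrt{S\iota/(n_x\vee1)}\}$, where now $\iota=\log(SABT)$ and $c\ge2$ is a constant. Starting from $\overline V^{H+1}=\underline V^{H+1}=0$, for $h=H,\dots,1$ and each $s$, form the $A\times B$ matrices
\[
\overline Q_{ab}=\min\{H,\ \hat r_x+\hat P_x\overline V^{h+1}+\beta_x\},\qquad
\underline Q_{ab}=\max\{0,\ \hat r_x+\hat P_x\underline V^{h+1}-\beta_x\}.
\]
Their entries lie in $[0,H]$, and capping the bonus at $H$ does not affect them. With $\eta_A=\sqrt{\log(A)/G}$ and $\eta_B=\sqrt{\log(B)/G}$, run $G$ rounds of multiplicative weights:\footnote{The sign in $q_k$ is the one required by the equilibrium inequalities in Appendix~D.1 of \citet{shi}. The min-player's loss displayed there has the opposite sign, which we read as a misprint. Our construction realizes either sign.}
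\[
p_k=\softmax\Big(\frac{\eta_A}{H}\sum_{l<k}\overline Qq_l\Big),\qquad
q_k=\softmax\Big(-\frac{\eta_B}{H}\sum_{l<k}\underline Q^\top p_l\Big).
\]
Set $\pi^h(\cdot|s)=\frac1G\sum_kp_kq_k^\top$, $\overline V^h(s)=\langle\pi^h(\cdot|s),\overline Q\rangle$ and $\underline V^h(s)=\langle\pi^h(\cdot|s),\underline Q\rangle$. The episode is played with $\pi$.

\subsection{Proof of Theorem~\ref{thm:realizec}: The Realization Construction}

Use Lemma~\ref{lem:ops} with $F=T+G^2$. With $O(J)$ heads, $O(J)$ sums or products run in parallel at norm $O(F+J)$. In particular, multiplying any matrix above by a vector with entries in $[0,H]$ takes $O(1)$ layers, with one product per column. Likewise $O(J)$ lookups with values in $[0,H]$ run in parallel at width $O(GJ)$. Omitting the rescaling in the proof of (b), their weights have norms $O(G^{3/2}\sqrt J)$ and $O(H\sqrt G)$, which are $O(J+G^3+GH)$.

Shift the data of time $\tau$ into token $2\tau+1$, next to $s^{\tau+1}$. The indicator of a tuple $(x,s')$ is the ReLU of the sum of its five one-hot bits minus $4$. Similarly, $r^\tau$ times the indicator of $x$ is the ReLU of $r^\tau$ plus four bits minus $4$. One MLP of norm $O(\sqrt J)$ computes all these numbers, and they vanish at the remaining tokens. Sum them with the weight
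\[
\ReLU(g_i-g_{j-1})-\ReLU(g_i-g_{j-1}-1)=\one\{g_{j-1}<g_i\},
\]
where $g_i$ is the episode index of token $i$. Each token now has the transition counts and reward totals of the earlier episodes. Lookups of $1/(n_x\vee1)$ and $\beta_x$, followed by products, give $\hat P$, $\hat r$ and the bonuses.

Now evaluate the formulas of the algorithm in order. For each $(h,s)$, the two matrices, each of the $G$ rounds, and the two values take $O(1)$ layers each, with scratch registers cleared and reused. Then add $\pi^h(\cdot|s)$ to the output field, multiplied by the indicator that the token's address is $(h,s)$. The total depth is $O(GHS)$ and the dimension is $O(J)$.\qed

\subsection{Proof of Theorem~\ref{thm:central}}

The gap is a function of $\nu$ minus a function of $\mu$, so we may take $g'=g$. Always selecting a fixed episode $g$ is a replay rule. By Theorem~\ref{thm:realizec}, Eqn.~\eqref{eq:transfer} holds for all these rules on the single event of Theorem~\ref{thm:mle}. It remains to bound the average gap of VI-ULCB itself.

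Exponential weights with rate $\eta$, on $A$ actions and losses in $[0,1]$, has regret at most $\log(A)/\eta+G\eta/8$ after $G$ rounds \citep[Theorem~2.2]{cbl}. So, with $\varepsilon=2H\sqrt{\log(AB)/G}$, the marginals $\mu,\nu$ of $\pi^h(\cdot|s)$ satisfy
\[
\max_a(\overline Q\nu)_a\le\overline V^h(s)+\varepsilon,\qquad
\min_b(\underline Q^\top\mu)_b\ge\underline V^h(s)-\varepsilon.
\]
Let $P_x$ be the true transition law. Apply Hoeffding's inequality to each $x$ with $h<H$, each sample size up to $G$, and each of the $2^S$ sets of states. With probability at least $1-1/T$, the estimates at the start of episode $g$ satisfy $|(\hat P_x-P_x)V|\le\beta_x$ for all such $x$ with $n_x\ge1$ and all $V\in[0,H]^S$. Visited tuples have exact rewards, and unvisited ones have $\overline Q_{ab}=\beta_x=H$ and $\underline Q_{ab}=0$.

On this event, backward induction in the Bellman equations shows that the best-response value against $\nu^g$ from step $h$ is at most $\overline V^h+(H+1-h)\varepsilon$. Symmetrically, the one against $\mu^g$ is at least $\underline V^h-(H+1-h)\varepsilon$. Moreover,
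\[
\overline Q_{ab}-\underline Q_{ab}\le P_x(\overline V^{h+1}-\underline V^{h+1})+4\beta_x.
\]
The event is determined before episode $g$. Unrolling the last inequality along the tuples $x^{g,h}$ visited in that episode therefore gives
\[
\E_0[\gap(\mu^g,\nu^g)]\le2H\varepsilon+\frac HT+4\,\E_0\sum_h\beta_{x^{g,h}}.
\]
For each $h$, Cauchy--Schwarz over the $SAB$ tuples gives $\sum_g(n_{x^{g,h}}\vee1)^{-1/2}\le3\sqrt{SABG}$. Averaging over $g$ yields $O\big(\sqrt{H^4S^2AB\iota/G}\big)$, as required.\qed

\end{document}
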